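# Optimal complexity of structured non-smooth minimization over arbitrary convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much an explicit max-structure helps in minimizing a non-smooth convex function when no suitable prox-function is supplied. Let the function be $L$-Lipschitz on a Euclidean ball of radius $R$, and let the maximum be taken over an arbitrary $m$-dimensional convex set. Then the optimal error of deterministic methods after $k$ matrix-vector products is $LR\min\{k^{-1/2},\sqrt m\,k^{-3/2}\}$, up to a factor $O(\sqrt{\ln m})$. Thus the structure can be useless for about $\sqrt m$ steps, and after that it always beats the black-box bound. We obtain similarly sharp results for strongly convex functions and for quadratic minimization over an arbitrary convex set, where the optimal affine-invariant rate is $\min\{1/k,\,m/k^3\}$. Randomization does not restore a dimension-free gain.

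**Keywords:** Non-smooth optimization, structural optimization, lower complexity bounds, affine invariance, excessive gap, conditional gradient method.

## 1 Introduction

**Motivation.** The smoothing and excessive gap techniques [12, 13] apply to functions
$$f(x)=\hat f(x)+\max_{u\in Q_2}\{\langle Ax,u\rangle-\hat\phi(u)\}.$$
They replace the black-box rate $O(1/\sqrt k)$ of [11] by $O(1/k)$. In the strongly convex case they replace $O(1/k)$ by $O(1/k^2)$. However, the two kinds of estimates involve different constants. The black-box bound needs only the Lipschitz constant $L$ and the radius $R$ of the feasible set. The structural bound needs a prox-function of $Q_2$ that fits the operator $A$.

It is therefore natural to ask whether the structure itself gives any gain. An ideal prox-function always exists, namely $\frac12\|A^*u\|^2$, but it depends on the whole operator. Ellipsoidal rounding of $Q_2\subset\mathbb R^m$, in the spirit of [14], gives the rate $LR\sqrt m/k$. This improves on the black box only for $k>m$, when the entire matrix could have been read.

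Sharp results are known for special sets. For Euclidean balls the rate $1/k$ is optimal [10, 15]. For simplices the optimal rate is $k^{-3/2}$, up to logarithms [7, 9, 21]. For boxes, an $O(1/k)$ method is given in [17]. To our knowledge, the complexity for general sets has not been determined.

We show that it is governed by the single quantity
$$\omega=\min\{k,\ m/k\}. \tag{1.1}$$

| Problem | Ideal prox-functions | Optimal rate without them |
|---|---|---|
| Lipschitz function | $LR/k$ | $\sqrt\omega\cdot LR/k$ |
| Strongly convex function | $L^2/(\sigma k^2)$ | $\omega\cdot L^2/(\sigma k^2)$ |
| Two arbitrary sets, unknown quadratic prox-functions | $L/k$ | $\omega\cdot L/k$ |
| Quadratic function with curvature constant $L$ | $L/k^2$ | $\omega\cdot L/k^2$ |

The last column is attained up to absolute constants. No deterministic method can do better than the same expressions with $\omega/\ln m$ in place of $\omega$.

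The last row concerns affine-invariant acceleration [1]. The conditional gradient method [5] is known to be nearly optimal for general smooth functions on a cube [4]. We show that on some sets it is optimal even for quadratic functions, for about $\sqrt m$ steps, and that afterwards it can be beaten on every set.

The upper bounds combine John's theorem with an idea of Karmarkar, O'Carroll and Sidford [6]: a long step either succeeds or reveals a significant part of the matrix. The main new ingredient is the convex set behind the lower bounds. It is built from a Euclidean analogue of a tree code [16].

We count only products with $A$ and $A^*$. The auxiliary problems may be expensive, and the difficult set has exponentially many generators. Two further results are not sharp. If the bilinear term is merely bounded on two arbitrary sets, we place the rate between $m/(k^2\ln m)$ and $m/k^{3/2}$ for $k\ge\sqrt m$. For randomized methods, we prove the black-box bound only for $k$ up to a small power of the dimension.

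Section 2 defines the problem classes. Sections 3–5 develop the method. Section 6 constructs the difficult set, and Section 7 derives the lower bounds. Randomized methods are treated in Section 8, and quadratic functions in Section 9.

**Notation.** All spaces carry the standard Euclidean norm, with unit ball $\mathbb B$. For a matrix $A$ we denote by $A^*$ its transpose, by $\|A\|$ its operator norm, and by $\|A\|_F$ its Frobenius norm. The orthogonal projector onto a subspace $V$ is $\Pi_V$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2 Problem classes

Let $Q_1\subseteq\mathbb R^n$ be closed and convex, and let $Q_2\subset\mathbb R^m$ be compact and convex. Let $\hat f$ and $\hat\phi$ be continuous convex functions on these sets. We assume that $Q_1$ is bounded unless $\hat f$ is strongly convex. Put
$$\Psi(x,u)=\hat f(x)+\langle Ax,u\rangle-\hat\phi(u),\qquad f(x)=\max_{u\in Q_2}\Psi(x,u),\qquad \phi(u)=\min_{x\in Q_1}\Psi(x,u). \tag{2.1}$$
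Denote by $x(u)$ a minimizer in the last problem, and by $f^*$ the minimum of $f$ on $Q_1$. Clearly $\phi(u)\le f^*\le f(x)$.

A *method* knows $Q_1,Q_2,\hat f,\hat\phi$ and the parameters of the class. It accesses $A$ by *calls*. A call at any pair $(x,u)\in\mathbb R^n\times\mathbb R^m$ returns $(Ax,A^*u)$. After $k$ calls the method outputs a point $\bar x\in Q_1$.

We consider four classes.

- Class $\mathcal L$: $Q_1\subseteq R\,\mathbb B$, and $\|A^*u\|\le L$ on $Q_2$.
- Class $\mathcal S$: $\hat f$ is strongly convex with parameter $\sigma>0$, and $\|A^*u\|\le L$ on $Q_2$.
- Class $\mathcal F$: $n=m$, and there is a factorization $A=A_2^*A_1$, unknown to the method, with $\|A_1x\|^2\le L$ on $Q_1$ and $\|A_2u\|^2\le L$ on $Q_2$.
- Class $\mathcal B$: $n=m$, and $|\langle Ax,u\rangle|\le L$ on $Q_1\times Q_2$.

The condition $\|A^*u\|\le L$ says exactly that $f-\hat f$ is $L$-Lipschitz on $\mathbb R^n$. So $\mathcal L$ and $\mathcal S$ have the same parameters as the black-box classes. In $\mathcal F$, the ideal prox-functions are $\frac12\|A_1x\|^2$ and $\frac12\|A_2u\|^2$. In $\mathcal F$ and $\mathcal B$ the set $Q_1$ is bounded, and $\mathcal F\subseteq\mathcal B$.

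For a class $\mathcal C$ with fixed dimensions, let $\varepsilon_k(\mathcal C)$ be the best bound on $f(\bar x)-f^*$ that a deterministic method can guarantee with $k$ calls.

## 3 Rounding

We use John's theorem in the form of Kiefer and Wolfowitz [8].

**Lemma 1** *Let a compact set $Q$ span $\mathbb R^m$. After a linear change of variables, $Q\subseteq\sqrt m\,\mathbb B$, and there is a random vector $u\in Q$ with $\mathbb E\,uu^*=I$.*

**Proof:**
Let $\Sigma$ maximize $\ln\det$ on $\mathrm{conv}\{uu^*:u\in Q\}$. The optimality condition gives $\langle\Sigma^{-1}u,u\rangle\le m$ on $Q$. Apply the map $\Sigma^{-1/2}$. □

We call such a set *rounded*. A set that does not span the space is rounded within its span. Rounding requires no calls. We round $Q_2$ in all classes, and also $Q_1$ in $\mathcal F$ and $\mathcal B$. The classes are invariant under these changes. Fix the following parameters, and put $\sigma=0$ outside $\mathcal S$.

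| Class | $x_0$ | $R_1$ | $\theta$ |
|---|---|---|---|
| $\mathcal L$ | $0$ | $R$ | $1/2$ |
| $\mathcal S$ | $\arg\min_{Q_1}\hat f$ | $L/\sigma$ | $1/2$ |
| $\mathcal F$ | $0$ | $\sqrt m$ | $0$ |
| $\mathcal B$ | $0$ | $\sqrt m$ | $1/2$ |

**Lemma 2** *After rounding, $\|x(u)-x_0\|\le R_1$ for all $u\in Q_2$. Moreover, any two orthonormal systems $p_1,\dots,p_\nu$ and $q_1,\dots,q_\nu$ satisfy*
$$\sum_{i=1}^\nu\langle Ap_i,q_i\rangle\le L\nu^\theta. \tag{3.1}$$

**Proof:**
The first claim needs a proof only for $\mathcal S$. Adding the strong convexity inequalities at the minimizers $x_0$ and $x(u)$, we get $\sigma\|x(u)-x_0\|^2\le\langle A^*u,x_0-x(u)\rangle$, which gives the claim.

Let $u$ and, when $Q_1$ is rounded, $x$ be independent random vectors from Lemma 1. In $\mathcal L$ and $\mathcal S$ we have $\|A\|_F^2=\mathbb E\|A^*u\|^2\le L^2$. In $\mathcal B$ we have $\|A\|_F^2=\mathbb E\langle Ax,u\rangle^2\le L^2$. Since the sum in (3.1) is at most $\sqrt\nu\|A\|_F$, these cases follow. In $\mathcal F$ we get $\|A_1\|_F^2\le L$ and $\|A_2\|_F^2\le L$ in the same way, and the sum is at most $\|A_1\|_F\|A_2\|_F$. □

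## 4 Primal-dual step

Put $a_0=m/R_1^2$. The method keeps a number $\Lambda\ge0$, a feasible pair $(\bar x,\bar u)$ and a pair of centers $(y,v)$. With $a=a_0+\sigma\Lambda$, they satisfy
$$\Lambda[\Psi(\bar x,u)-\Psi(x,\bar u)]+\tfrac a2\|x-y\|^2+\tfrac12\|u-v\|^2\ \le\ \tfrac{a_0}2\|x-x_0\|^2+\tfrac12\|u\|^2 \tag{4.1}$$
for all $(x,u)\in Q_1\times Q_2$. Without the two squares on the left, this is the excessive gap condition of [13]. Taking $x=x(\bar u)$ and maximizing in $u$, we obtain
$$f(\bar x)-\phi(\bar u)\le m/\Lambda. \tag{4.2}$$

Let $M$ be an explicitly known matrix, and let $\Psi_M$ denote $\Psi$ with $M$ in place of $A$. For $\tau>0$ put $\lambda=\sqrt a/\tau$. Let $(\hat x,\hat u)$ be the saddle point on $Q_1\times Q_2$ of
$$\lambda\Psi_M(x,u)+\tfrac a2\|x-y\|^2-\tfrac12\|u-v\|^2. \tag{4.3}$$
Finding it requires no calls. Define the errors $g=(A-M)\hat x$ and $h=(A-M)^*\hat u$. We correct for them as in Tseng's method [19]:
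$$\begin{aligned}
&\Lambda_+=\Lambda+\lambda,\qquad a_+=a+\sigma\lambda,\\
&(\bar x_+,\bar u_+)=\tfrac{\Lambda}{\Lambda_+}(\bar x,\bar u)+\tfrac{\lambda}{\Lambda_+}(\hat x,\hat u),\\
&y_+=\hat x-\tfrac{\lambda}{a_+}h,\qquad v_+=\hat u+\lambda g.
\end{aligned} \tag{4.4}$$

**Lemma 3** *The update (4.4) preserves (4.1), provided that*
$$\|g\|\le\tau\|\hat x-y\|,\qquad \|h\|\le\tau\|\hat u-v\|. \tag{4.5}$$

**Proof:**
Fix $(x,u)\in Q_1\times Q_2$ and put
$$\Delta=\lambda[\Psi_M(\hat x,u)-\Psi_M(x,\hat u)]+\tfrac{a_+}2\|x-\hat x\|^2+\tfrac12\|u-\hat u\|^2.$$
The function (4.3) is $a_+$-strongly convex in $x$ and $1$-strongly concave in $u$. Hence
$$\Delta+\tfrac a2\|\hat x-y\|^2+\tfrac12\|\hat u-v\|^2\le\tfrac a2\|x-y\|^2+\tfrac12\|u-v\|^2.$$
Since $\langle g,\hat u\rangle=\langle h,\hat x\rangle$, replacing $\Psi_M$ by $\Psi$ adds $\langle g,u-\hat u\rangle-\langle h,x-\hat x\rangle$ to the bracket in $\Delta$. Expanding the squares, we get
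$$\lambda[\Psi(\hat x,u)-\Psi(x,\hat u)]+\tfrac{a_+}2\|x-y_+\|^2+\tfrac12\|u-v_+\|^2=\Delta+\tfrac{\lambda^2}2\|g\|^2+\tfrac{\lambda^2}{2a_+}\|h\|^2.$$
By (4.5) and $\lambda^2\tau^2=a\le a_+$, the right-hand side is at most $\frac a2\|x-y\|^2+\frac12\|u-v\|^2$. It remains to add (4.1) and use the convexity-concavity of $\Psi$. □

## 5 Rates of convergence

Let $X$ and $U$ be the spans of the primal and dual points at which calls have been made. Then the matrix
$$M=A\Pi_X+\Pi_UA\Pi_{X^\perp}$$
is known, and $A-M=\Pi_{U^\perp}A\Pi_{X^\perp}$. This leads to the following scheme.

> **Scheme (5.1)**
>
> 1. **Initialization:** Set $\Lambda=0$, $y=x_0$, $v=0$, and choose any feasible $(\bar x,\bar u)$. Make a call at $(y,v)$.
> 2. **Iterations ($t\ge1$):**
>
>    a) With $\tau=\tau_t=2Lt^{\theta-1}$ and the current $M$, find $(\hat x,\hat u)$ from (4.3).
>
>    b) Make a call at $(\hat x,\hat u)$ and compute $g$ and $h$. Make a call at $(h,g)$.
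>
>    c) If (4.5) holds, apply (4.4) (*serious step*). Otherwise leave these variables unchanged (*null step*).
>
>    d) Update $X$, $U$ and $M$.

At the beginning of each iteration we have $y\in X$ and $v\in U$.

**Lemma 4** *Let $S_N$ be the sum of $1/\tau_t$ over the serious steps $t\le N$. Then $S_N\ge N^{2-\theta}/(16L)$.*

**Proof:**
Consider a null step, say with $\|g\|>\tau_t\|\hat x-y\|$. The other case is symmetric. Let $p$ and $q$ be the unit vectors in the directions $\Pi_{X^\perp}\hat x$ and $g$. Since $y\in X$,
$$\langle Ap,q\rangle=\frac{\|g\|}{\|\Pi_{X^\perp}\hat x\|}\ge\frac{\|g\|}{\|\hat x-y\|}>\tau_t.$$
The vectors $p$ and $q$ are orthogonal to the old subspaces $X$ and $U$, and belong to the new ones. So the null steps produce two orthonormal systems. If there are $\nu\ge1$ null steps, then (3.1) gives $\nu\tau_N\le LN^\theta$, that is, $\nu\le N/2$. Since $1/\tau_t$ is increasing,
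$$S_N\ge\frac1{2L}\int_0^{N/2}t^{1-\theta}dt\ge\frac{N^{2-\theta}}{16L}. \qquad\Box$$

**Theorem 1** *Let $1\le k\le m$, and let $\omega$ be given by (1.1). Then*
$$\varepsilon_k(\mathcal L)\le\frac{CLR\sqrt\omega}{k},\qquad \varepsilon_k(\mathcal S)\le\frac{CL^2\omega}{\sigma k^2},\qquad \varepsilon_k(\mathcal F)\le\frac{CL\omega}{k},\qquad \varepsilon_k(\mathcal B)\le\frac{CLm}{k^{3/2}}.$$

**Proof:**
A minimizer of $\hat f$ has error at most $2LR$ in $\mathcal L$, at most $L^2/(2\sigma)$ in $\mathcal S$, and at most $2L$ in $\mathcal F$ and $\mathcal B$. This covers $k\le2$, and also the class $\mathcal F$ when $\omega=k$.

Run $N=\lfloor(k-1)/2\rfloor$ iterations of (5.1). If $\sigma=0$, then $\Lambda=\sqrt{a_0}\,S_N$. By (4.2),
$$f(\bar x)-\phi(\bar u)\le\frac{16LR_1\sqrt m}{N^{2-\theta}}. \tag{5.2}$$
In the class $\mathcal S$ we have $\sigma/\tau_t\le\sqrt{a_0}$ for $t\le m$. So at a serious step $a_+=a+\sigma\sqrt a/\tau_t\le2a$, and hence $\sqrt{a_+}-\sqrt a\ge\sigma/(3\tau_t)$. Therefore
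$$\sigma\Lambda=a-a_0\ge(\sqrt a-\sqrt{a_0})^2\ge\sigma^2S_N^2/9,$$
and
$$f(\bar x)-\phi(\bar u)\le\frac{CL^2m}{\sigma N^3}. \tag{5.3}$$
This proves the bound for $\mathcal B$, and the other three bounds when $\omega=m/k$.

It remains to obtain the black-box rates for $\mathcal L$ and $\mathcal S$. They are known (see [2]), and we recall the argument. In $\mathcal S$, put $x'=x(\bar u)$ and let $u'$ maximize $\Psi(x',\cdot)$. This takes two calls. Set $(\bar x_+,\bar u_+)=(1-\gamma)(\bar x,\bar u)+\gamma(x',u')$. By concavity in $u$ and strong convexity in $x$,
$$\Psi(x,\bar u_+)\ge(1-\gamma)\phi(\bar u)+\gamma f(x')+\tfrac\sigma2\|x-x'\|^2-2\gamma L\|x-x'\|.$$
So the new duality gap is at most $1-\gamma$ times the old one, plus $2\gamma^2L^2/\sigma$. With $\gamma=2/(t+1)$ at step $t$, the gap after $t$ steps is at most $8L^2/(\sigma(t+1))$. For $\mathcal L$, apply this after adding $\frac\sigma2\|x\|^2$ to $\hat f$, with $\sigma=L/(R\sqrt k)$. □

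As in [13], the scheme (5.1) does not need the number of steps in advance. For the class $\mathcal B$ it reaches accuracy $\epsilon L$ in $O((m/\epsilon)^{2/3})$ calls on any pair of sets. For fixed $\epsilon$ this is sublinear in the dimension, whereas black-box minimization of a bounded convex function on a cube requires $\Omega(m)$ calls [11].

## 6 A difficult set

The classical lower bounds [10] use a chain of $T$ orthonormal vectors, each chosen orthogonal to the queries made so far. The set must contain their sum, so one takes a ball of radius $\sqrt T$. Its projection onto the span of the chain is again a ball of radius $\sqrt T$, and this makes the Lipschitz constant large. We need a set that leaves the same freedom of choice, but has a much thinner projection.

Let $e_1,\dots,e_T$ be the coordinate vectors of $\mathbb R^T$. Put
$$\mathbf 1_s=e_1+\dots+e_s,\qquad \mathbf 1=\mathbf 1_T,\qquad K=\mathrm{conv}\{\pm\mathbf 1_s:\ 0\le s\le T\}.$$

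**Theorem 2** *Let $m>2T$ and $\rho=64\,T\sqrt{\ln m/m}$. There exist a symmetric convex body $Q\subset\mathbb R^m$ and a strategy with the following property. The strategy receives subspaces $V_1,\dots,V_T$ of dimension at most $T$, one at a time. It answers $V_t$ with a vector $z_t\perp V_t$. The matrix $Z=(z_1,\dots,z_T)$ always has orthonormal columns, and*
$$Z\mathbf 1\in Q,\qquad Z^*Q\subseteq K+\rho\,\mathbb B. \tag{6.1}$$

**Proof:**
Put $\delta=\sqrt{T\ln m/m}$, so that $\rho=64\delta\sqrt T$. If $\delta>1/20$, take $Q=\sqrt T\,\mathbb B$ and any admissible vectors $z_t$. So assume that $\delta\le1/20$.

*The set.* Take the complete $m$-ary tree of depth $T$. Label its edges with independent $N(0,I/m)$ vectors in $\mathbb R^m$. For a matrix with $j\le m$ such columns, all singular values lie within $\sqrt{j/m}+r$ of $1$ with probability at least $1-2e^{-mr^2/2}$ [3, Theorem II.13]. For $r=3\delta$ the failure probability is at most $2m^{-9T/2}$. There are at most $m^{2T}$ pairs of leaves and $m^T$ internal nodes. Hence we can fix a labelling with two properties.

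(i) For any two leaves, the matrix of labels on the union of their paths from the root has singular values in $[1-5\delta,1+5\delta]$. So its Gram matrix is within $12\delta$ of $I$.

(ii) For any internal node, the matrix of labels on its $m$ outgoing edges has norm at most $3$.

For a leaf $\alpha$, let $p_\alpha$ be the sum of the labels on its path. Define
$$Q=\mathrm{conv}\{\pm p_\alpha\}+23\delta\sqrt T\,\mathbb B.$$

*The strategy.* We descend from the root, one edge per step. At step $t$ put $V=V_t+\mathrm{span}\{z_1,\dots,z_{t-1}\}$. We choose an outgoing edge, with label $\xi_t$, and set
$$\eta_t=\Pi_V\xi_t,\qquad \ell_t=\|\xi_t-\eta_t\|,\qquad z_t=(\xi_t-\eta_t)/\ell_t.$$

The edge is chosen by a trace-exponential potential, as in [20]. Put $\beta=36T/m$ and $Y_t=\exp(\beta^{-1}\sum_{s\le t}\eta_s\eta_s^*)$. By (ii), the projections $\eta$ of the $m$ available labels satisfy $\sum\eta\eta^*\preceq9\Pi_V$. Since $\dim V\le2T$, at least $m/2$ of them have $\|\eta\|^2\le\beta$. Among those, we choose one with
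$$\langle Y_{t-1}\eta_t,\eta_t\rangle\le\tfrac{18}m\,\mathrm{tr}\,Y_{t-1}.$$
Since $\|\eta_t\|\le6\delta$, property (i) gives $|\ell_t-1|\le11\delta<1$. So $z_t$ is well defined.

We have $\exp(\eta_t\eta_t^*/\beta)\preceq I+2\eta_t\eta_t^*/\beta$. The Golden–Thompson inequality $\mathrm{tr}\,e^{F+G}\le\mathrm{tr}(e^Fe^G)$ now yields
$$\mathrm{tr}\,Y_t\le\mathrm{tr}\,Y_{t-1}+\tfrac2\beta\langle Y_{t-1}\eta_t,\eta_t\rangle\le(1+\tfrac1T)\,\mathrm{tr}\,Y_{t-1}.$$
Thus $\mathrm{tr}\,Y_T\le3m\le m^2$. Consequently $E=(\eta_1,\dots,\eta_T)$ satisfies $\|E\|^2\le2\beta\ln m=72\delta^2$. For $\Xi=(\xi_1,\dots,\xi_T)$ we obtain
$$\|\Xi-Z\|=\|E+Z\,\mathrm{diag}(\ell_t-1)\|\le23\delta. \tag{6.2}$$

*The inclusions.* The vector $\Xi\mathbf 1$ is one of the points $p_\alpha$. So (6.2) gives $Z\mathbf 1\in Q$.

Let $\alpha$ be any leaf, and let its path share exactly $s$ edges with the chosen path. By (i),
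$$\|\Xi^*p_\alpha-\mathbf 1_s\|\le12\delta\sqrt T,\qquad \|p_\alpha\|\le\tfrac54\sqrt T.$$
With (6.2), this gives $\|Z^*p_\alpha-\mathbf 1_s\|\le41\delta\sqrt T$. The ball in the definition of $Q$ adds at most $23\delta\sqrt T$. □

## 7 Lower complexity bounds

Let $J$ be the shift in $\mathbb R^T$, given by $Je_t=e_{t+1}$ with $e_{T+1}=0$. Put $D=I-J$. Then $\|D\|\le2$, and for $1\le s\le T$,
$$D\mathbf 1_s=e_1-e_{s+1},\qquad D^*\mathbf 1_s=e_s. \tag{7.1}$$
Thus $D$ and $D^*$ are bounded on $K$ by a constant, although $K$ has radius $\sqrt T$.

**Theorem 3** *Let $k\ge1$ and $m,n\ge2k+3$. Then*
$$\varepsilon_k(\mathcal L)\ge\frac{cLR}{k}\sqrt{\frac{\omega}{\ln m}},\qquad \varepsilon_k(\mathcal S)\ge\frac{cL^2}{\sigma k^2}\cdot\frac{\omega}{\ln m},\qquad \varepsilon_k(\mathcal B)\ge\varepsilon_k(\mathcal F)\ge\frac{cL}{k}\cdot\frac{\omega}{\ln m}.$$
*If $k^2\ln m\le m$, then $\varepsilon_k(\mathcal L)\ge cLR/\sqrt k$ and $\varepsilon_k(\mathcal S)\ge cL^2/(\sigma k)$.*

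**Proof:**
By rescaling $x$ and $\Psi$, it suffices to treat one value of the parameters in each class. Put $T=k+1$, and let $Q_2=Q$ be the set of Theorem 2. We construct matrices $Z$ and $W=(w_1,\dots,w_T)$ with orthonormal columns, and take
$$A=ZDW^*,\qquad \hat\phi(u)=\gamma\langle z_1,u\rangle.$$
The number $\gamma>0$ is specified below.

The strategy chooses $z_1$ before the method starts. At the call $(x_j,u_j)$ we choose $w_j\perp x_1,\dots,x_j$, and the strategy chooses $z_{j+1}\perp u_1,\dots,u_j$. With $w_0=0$, we answer
$$\sum_{t<j}\langle w_t,x_j\rangle(z_t-z_{t+1}),\qquad \sum_{t\le j}\langle z_t,u_j\rangle(w_t-w_{t-1}).$$
When the method outputs $\bar x$, we choose $w_T\perp x_1,\dots,x_k,\bar x$. By these orthogonality relations, the answers equal $Ax_j$ and $A^*u_j$ for the final matrix.

Put $F=f-\hat f$ and $x^\circ=\gamma W\mathbf 1$. Then $Ax^\circ=\gamma z_1$. Using $-Z\mathbf 1\in Q$ and (7.1), we get
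$$F(x^\circ)=0,\qquad F(\bar x)\ge\langle A\bar x-\gamma z_1,-Z\mathbf 1\rangle=\gamma-\langle w_T,\bar x\rangle=\gamma. \tag{7.2}$$
By (6.1) and (7.1), we have $\|A^*u\|\le1+2\rho$ on $Q$. Note that
$$(1+2\rho)^2\le C\Big(1+\frac{k^2\ln m}{m}\Big)\le\frac{Ck\ln m}{\omega}. \tag{7.3}$$

*Class $\mathcal L$.* Take $Q_1=\mathbb B$, $\hat f=0$, $\gamma=1/\sqrt T$ and $L=1+2\rho$. Then $x^\circ\in Q_1$, and the error is at least
$$\gamma=\frac{LR}{(1+2\rho)\sqrt T}.$$

*Class $\mathcal S$.* Take $Q_1=\mathbb R^n$, $\hat f=\frac12\|x\|^2$, $\gamma=1/T$ and $L=1+2\rho$. Then $f^*\le\hat f(x^\circ)=1/(2T)$, and the error is at least
$$\frac1{2T}=\frac{L^2}{2\sigma T(1+2\rho)^2}.$$
All the claims for these two classes follow from (7.3).

*Class $\mathcal F$.* Take $Q_1=Q$, $\hat f=0$ and $\gamma=1$. Let a second copy of the strategy choose the vectors $w_t$. Then $x^\circ\in Q_1$, and the error is at least $1$.

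To estimate $L$, define $\Gamma=(I-J)^{1/2}$ by the binomial series. The absolute values of its coefficients sum to at most $2$, so $\|\Gamma\|\le2$. The coefficient of $J^j$ in $\Gamma^{-1}$ is $4^{-j}\binom{2j}j\le(j+1)^{-1/2}$. Hence all rows and columns of $\Gamma^{-1}$ have norm at most $\sqrt{1+\ln T}$. By (7.1),
$$\Gamma\mathbf 1_s=\Gamma^{-1}(e_1-e_{s+1}),\qquad \Gamma^*\mathbf 1_s=(\Gamma^{-1})^*e_s.$$
In view of (6.1), the factors $A_1=\Gamma W^*$ and $A_2=\Gamma^*Z^*$ place the problem in $\mathcal F$ with
$$L=(2\sqrt{1+\ln T}+2\rho)^2\le\frac{Ck\ln m}{\omega}. \qquad\Box$$

## 8 Randomized methods

Against a randomized method the matrix must be fixed in advance. We choose a random path in a much wider tree, and hide it under Gaussian noise that is negligible on the feasible sets. Analyzing queries to a low-rank matrix plus Gaussian noise by a change of measure follows [18].

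**Theorem 4** *Let $m,n\ge Ck^{31}$. For every randomized method making $k$ calls, there is a problem in $\mathcal L$ on which its error is at least $cLR/\sqrt k$ with probability at least $1/2$. The same holds in $\mathcal S$ with the error $cL^2/(\sigma k)$.*

**Proof:**
Let $T=\max\{k+1,T_0\}$, where $T_0$ is a large absolute constant. The symbol $o(1)$ refers to $T\to\infty$. By padding with zeros, we may take $n=T^7$ and $m=T^{31}$. Put
$$\delta=T^{-6},\qquad \gamma=\frac1{2\sqrt T},\qquad \kappa=\frac1{100\,T\sqrt n}.$$

*The problem.* Take the tree of depth $T$ with $2^{T^5}$ children at each internal node. Label its edges with unit vectors whose pairwise inner products are at most $\delta^2/2$ in absolute value. Normalized random sign vectors will do, since each pair fails with probability at most $2e^{-T^7/8}$.

Suppose that $r$ labels $\xi$ satisfy $|\langle\xi,u\rangle|>\delta$ for some unit vector $u$. Estimating the norm of their Gram matrix gives $r\delta^2\le1+r\delta^2/2$. Thus
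$$r\le2/\delta^2. \tag{8.1}$$

Let $Q_1=\mathbb B$ and $Q_2=\mathrm{conv}\{\pm p_\alpha\}$. Choose independently a uniformly random path with labels $\Xi=(\xi_1,\dots,\xi_T)$, a matrix $W$ with independent $N(0,I/n)$ columns $w_1,\dots,w_T$, and a standard Gaussian $m\times n$ matrix $G$. Put
$$S=\Xi DW^*,\qquad A=S+\kappa G,\qquad \hat f(x)=\tfrac\gamma{10}\|x\|^2,\qquad \hat\phi(u)=\gamma\langle\xi_1,u\rangle.$$

With probability $1-o(1)$, the singular values of $W$ lie in $[\frac12,2]$, and $\|G^*p_\alpha\|\le2\sqrt n\|p_\alpha\|$ for all leaves. Indeed, each of the $2^{T^6}$ leaves fails with probability at most $e^{-n/2}$. On this event $\kappa\|G^*u\|\le0.06\gamma$ on $Q_2$. Also $\|\Xi^*p_\alpha-\mathbf 1_s\|\le T^{3/2}\delta^2$, where $s$ is the number of common edges. So the problem lies in both $\mathcal L$ and $\mathcal S$, with $L=3$, $R=1$ and $\sigma=\gamma/5$.

On the same event, the point $x^\circ=\gamma W(W^*W)^{-1}\mathbf 1$ is feasible. As in (7.2),
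$$f(x^\circ)\le0.16\gamma,\qquad f(\bar x)\ge0.9\gamma-\langle w_T,\bar x\rangle.$$
It is enough to show that $\langle w_T,\bar x\rangle\le\gamma/5$ with probability $1-o(1)$ for every deterministic method. The error is then at least $\gamma/2$, and the theorem follows by averaging and rescaling.

*Reduction to independent noise.* We may assume that the method makes $T$ calls, that $x_1,\dots,x_T$ and $u_1,\dots,u_T$ are orthonormal systems, and that $\bar x\in\mathrm{span}\{x_j\}$.

Given $S$ and the previous answers, the block of $G$ on the orthogonal complements of the previous queries is standard Gaussian. The new part of $Ax_j$ is its component orthogonal to $u_1,\dots,u_{j-1}$. After it, the new part of $A^*u_j$ is its component orthogonal to $x_1,\dots,x_j$. These parts are distributed as the same components of $Sx_j+\kappa g_j$ and $S^*u_j+\kappa g_j'$, where $g_j,g_j'$ are independent standard Gaussian vectors. Thus a method receiving the latter vectors can reproduce the joint law of $\Xi$, $W$ and the queries.

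After call $j$, let us also reveal $w_j$ and $\xi_{j+1}$, with $\xi_{T+1}=0$. Subtracting the known terms, the method observes $a_j+\kappa g_j$ and $b_j+\kappa g_j'$, where
$$a_j=\sum_{t>j}\langle w_t,x_j\rangle(\xi_t-\xi_{t+1}),\qquad b_j=\sum_{t>j}\langle\xi_t-\xi_{t+1},u_j\rangle w_t.$$
Let $P_2$ be the joint law of $\Xi$, $W$ and these observations. Let $P_1$ be the law when all $b_j$ are replaced by zero, and $P_0$ the law when all $a_j$ and $b_j$ are replaced by zero.

*Comparison of the laws.* Under $P_1$, for $t\ge j$ the query $x_j$ depends on $w_t$ only through the numbers $\langle w_t,x_i\rangle$ with $i<j$. By orthogonality, $\langle w_t,x_j\rangle$ has the law $N(0,1/n)$. Markov's inequality gives
$$\sum_j\langle w_T,x_j\rangle^2\le\gamma^2/25 \tag{8.2}$$
with $P_1$-probability $1-o(1)$. Since $\|\Xi D\|^2\le8$, the chain rule for relative entropy also gives
$$\mathrm{KL}(P_1\|P_0)=\frac1{2\kappa^2}\,\mathbb E_{P_1}\sum_j\|a_j\|^2\le\frac{4T^2}{n\kappa^2}=O(T^4).$$

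Let $\mathcal A$ be the event that $|\langle\xi_t,u_j\rangle|>\delta$ for some $t>j$. Under $P_0$, the query $u_j$ depends on the path only through its first $j$ edges. So (8.1) gives $P_0(\mathcal A)\le2T^2\delta^{-2}2^{-T^5}$. By the data processing inequality,
$$P_1(\mathcal A)\le\frac{\mathrm{KL}(P_1\|P_0)+\ln2}{\ln(1/P_0(\mathcal A))}=O(1/T).$$

Let $\mathcal G$ be the event that $\mathcal A$ fails, $\|W\|\le2$, and (8.2) holds. Then $P_1(\mathcal G)=1-o(1)$. On $\mathcal G$ we have $\|b_j\|\le4\delta\sqrt T$ for all $j$. Let $\tilde P$ be the law obtained from the true experiment by replacing $b_j$ with zero whenever it violates this bound. Then $\tilde P(\mathcal G)=P_2(\mathcal G)$, and
$$\mathrm{KL}(P_1\|\tilde P)\le\frac{8T^2\delta^2}{\kappa^2}=O(1/T).$$
Pinsker's inequality yields $P_2(\mathcal G)=1-o(1)$. Finally, (8.2) implies $\langle w_T,\bar x\rangle\le\gamma/5$. □

We have not tried to optimize the exponent $31$.

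## 9 Minimizing a quadratic function

We end with an application. Consider the problem
$$q^*=\min_{u\in Q}q(u),\qquad q(u)=\tfrac12\langle Hu,u\rangle+\langle b,u\rangle,\qquad H\succeq0. \tag{9.1}$$
Here $Q\subset\mathbb R^m$ is a known compact convex set, and $q$ is available through its values and gradients. The only assumption is the affine-invariant curvature bound
$$\langle H(u-u'),u-u'\rangle\le L,\qquad u,u'\in Q. \tag{9.2}$$
Under it, the conditional gradient method has error at most $2L/(k+2)$ after $k\ge1$ steps [5]. Let $\varepsilon_k(\mathcal Q)$ be the best bound on $q(\bar u)-q^*$ that a deterministic method can guarantee for all such problems with $k$ evaluations.

**Theorem 5** *Let $k\ge1$ and $m\ge2k+3$. Then*
$$cL\min\Big\{\frac1k,\ \frac{m}{k^3\ln m}\Big\}\ \le\ \varepsilon_k(\mathcal Q)\ \le\ CL\min\Big\{\frac1k,\ \frac m{k^3}\Big\}.$$

**Proof:**
For the upper bound, it remains to obtain the rate $Lm/k^3$. Translate the set so that $0\in Q$. The gradient at zero gives $b$, and each further gradient gives a product with $H$.

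Write $H=AA^*$, and take $Q_1=\mathbb R^m$, $Q_2=Q$, $\hat f=\frac12\|x\|^2$ and $\hat\phi(u)=\langle b,u\rangle$. Then $\phi=-q$, and $\|A^*u\|\le\sqrt L$ on $Q$. So (5.3) gives the required rate, provided that (5.1) can be run without knowing $A$.

We claim that $X\subseteq A^*U$ throughout. This holds initially, since $x_0=0$. If it holds before an iteration, then the range of $M^*$ lies in $A^*U$. So does $\hat x$, which is a linear combination of $y$ and $M^*\hat u$. The vector $h=A^*\hat u-M^*\hat u$ lies in $A^*U$ once $\hat u$ is added to $U$. This proves the claim.

We can therefore store each primal vector $A^*w$ through its representative $w\in U$. All required operations reduce to
$$A(A^*w)=Hw,\qquad \langle A^*w,A^*w'\rangle=\langle Hw,w'\rangle.$$
Each iteration needs only the two new products $H\hat u$ and $Hg$.

For the lower bound, put $T=k+1$ and take the set $Q$ of Theorem 2. Up to the additive constant $\frac12$, let
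$$q(u)=\tfrac12\|DZ^*u-e_1\|^2.$$
At the query $u_j$, the strategy chooses $z_j\perp u_1,\dots,u_j$. Since $D^*D$ is tridiagonal, the value and the gradient at $u_j$ depend only on $z_1,\dots,z_j$. At the end the strategy chooses $z_T\perp u_1,\dots,u_k,\bar u$.

The entries of $DZ^*\bar u-e_1$ then sum to $-1$. Hence $q(\bar u)\ge1/(2T)$, while $q(Z\mathbf 1)=0$. By (6.1) and (7.1), condition (9.2) holds with
$$L=4(\sqrt2+2\rho)^2\le C\Big(1+\frac{k^2\ln m}m\Big).$$
Rescaling $q$ completes the proof. □

Thus no deterministic method has the rate $O(L/k^2)$ on all convex sets, even for quadratic functions. In the worst case, accuracy $\epsilon L$ costs
$$\min\{1/\epsilon,\ (m/\epsilon)^{1/3},\ m\}$$
gradients, up to logarithmic factors.
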